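\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\title{Reduced-bias estimation of the residual dependence index from ranks:\\ limit laws without smoothness and the exact range of thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Israelsson, Black, Neves and Walshaw study gradient estimators of the residual dependence index $\eta\in(0,1]$, based on the $m$ most extreme pairs of ranks. Their limit theorems assume a bivariate second order condition and keep the bias within the order of the standard deviation. We strengthen these theorems in three ways. First, for an arbitrary copula, the rank-based Hill estimator is equivalent to its known-marginals version along all intermediate sequences if and only if the copula is asymptotically independent. In that case nothing need be assumed off the diagonal. Second, we find the limit law under asymptotic dependence without differentiability. A kink of the tail copula on the diagonal causes a bias of order $m^{-1/2}$ that second order corrections miss, and a vanishing tilt of one set of ranks removes it. Third, when the diagonal has finitely many power terms with unknown exponents and a remainder of order $\kappa$, we construct a reduced-bias estimator that is asymptotically centred normal, with no increase in variance, for all $m=o(n^{2\kappa/(2\kappa+1)})$. Outside this range no estimator has such a limit uniformly over the model, even with known marginals.
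\end{abstract}

\noindent{\scriptsize\textbf{KEY WORDS AND PHRASES:}} Asymptotic independence, bias reduction, Hill estimator, ranks, regular variation, tail copula, tail quantile process

\section{Introduction}

Two variables can be asymptotically independent and still exceed high levels together far more often than independent variables would. The residual dependence index of Ledford and Tawn (1996) measures this effect and governs extrapolation into the joint tail. Since marginal distributions are rarely known, it is estimated from ranks. This paper asks what the use of ranks costs, and how many observations can be used once the bias has been corrected.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with distribution function $F$ and continuous marginals $F_1,F_2$. Put $U_i=1-F_1(X_i)$, $V_i=1-F_2(Y_i)$ and
\[
Q(u,v)=P(U_1\le u,\,V_1\le v),\qquad \delta(t)=Q(t,t),\qquad \ph(u)=\inf\{t:\delta(t)\ge u\}.
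\]
Asymptotic independence means that $\delta(t)/t\to0$ as $t\downarrow0$. The residual dependence index is $\eta\in(0,1]$ if $\delta$ is regularly varying at zero with index $1/\eta$; then $\ph$ is regularly varying with index $\eta$. A sequence of integers $m=m(n)$ is \emph{intermediate} if $m\to\infty$ and $m/n\to0$.

\subsection{Background}

The usual framework assumes that
\begin{equation}\label{FO}
c(x,y)=\lim_{t\downarrow0}Q(tx,ty)/\delta(t),\qquad x,y>0,
\end{equation}
exists. It also assumes that, for some $\beta(t)\to0$ with $|\beta|$ regularly varying,
\begin{equation}\label{SO}
\frac{Q(tx,ty)/\delta(t)-c(x,y)}{\beta(t)}\longrightarrow c_1(x,y)
\end{equation}
locally uniformly. Draisma et al.\ (2004) proved asymptotic normality of the rank-based Hill estimator under \eqref{SO} when $c$ has partial derivatives; see Chiapino et al.\ (2019) for higher dimensions. Their result already shows that, within this framework, ranks do not affect the limit under asymptotic independence. Bias corrections are due to Beirlant et al.\ (2011), Goegebeur and Guillou (2013) and Dutang et al.\ (2014).

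Israelsson et al.\ (2021), henceforth IBNW, introduced a family of gradient estimators that contains the Hill estimator. Their Theorem 2.1 compares Pareto and shifted Fr\'echet marginals. Their Theorem 2.2 states asymptotic normality, and their Theorem 3.1 removes the asymptotic bias, given consistent estimators of the second order quantities.

Smoothness of $c$ was removed, for the empirical version of $c$ under asymptotic independence, by Lalancette et al.\ (2021). They also treat integrated M-estimators in both regimes, following Einmahl et al.\ (2012). For non-differentiable tail copulas, B\"ucher et al.\ (2014) obtain convergence in a weak topology, which does not determine the limit along a line of non-differentiability. The limit theorems for rank-based estimators of $\eta$ known to us all need a rate of convergence $\beta$ in \eqref{FO}, with $\sqrt m\,\beta(\ph(m/n))$ bounded. This can be severe. For inverted max-stable laws it typically allows only $m=O(\log^2n)$, although $\delta$ is an exact power.

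\subsection{Our contribution}

\noindent\textbf{(i)} We show, for arbitrary $F$, that ranks are negligible for the Hill estimator exactly under asymptotic independence (Theorem~\ref{T:oracle}). In that case the normal limit of the gradient estimators needs only a condition on $\delta$. Even the limit \eqref{FO} need not exist.

\noindent\textbf{(ii)} Under asymptotic dependence we find the limit law for every tail copula, differentiable or not (Theorem~\ref{T:limit}). Its mean is negative if the tail copula has a kink on the diagonal, complete dependence aside. A tilted estimator is free of this bias and is asymptotically normal in both regimes.

\noindent\textbf{(iii)} We give an explicit reduced-bias gradient estimator, valid far beyond the range in which the standardised bias is bounded (Theorem~\ref{T:RB}), and show that its range cannot be enlarged (Theorem~\ref{T:sharp}). For the Frank copula, the range $m=O(n^{1/2})$ of IBNW becomes $m\le n^{1-\omega}$ for any prescribed $\omega>0$. The rate thus improves from $n^{-1/4}$ to $n^{-(1-\omega)/2}$.

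Part (iii) builds on univariate ideas. Estimating the bias from many more order statistics than the index, so as to preserve the variance, follows Caeiro et al.\ (2005). The lower bound uses the perturbation of Hall and Welsh (1984). Zhou (2026) finds the same boundary for honest confidence sets for a univariate tail index, with bias exponents that are multiples of one unknown parameter. Here the exponents are unrelated, the estimator uses only ranks, and the conclusion is a normal limit.

\subsection{Organisation of the paper}

Section~\ref{S:est} treats the gradient estimators and Section~\ref{S:RB} their reduced-bias versions. Section~\ref{S:ex} gives examples. Section~\ref{S:basic} states the two results on order statistics that underlie the others. All proofs are in Section~\ref{S:proofs}.

\section{Estimation of the residual dependence index: ranks meet the oracle}\label{S:est}

Let $R_i$ and $S_i$ be the ranks of $U_i$ and $V_i$, that is, the descending ranks of $X_i$ and $Y_i$. For a \emph{tilt} $h=h(n)\in[0,1]$ put
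\[
K_i^h=R_i\vee\frac{S_i}{1+h},\qquad M_i^h=U_i\vee\frac{V_i}{1+h}.
\]
A subscript $(i)$ denotes the $i$th smallest value, and $h$ is omitted when it is zero. For a positive array $z=(z_i)_{i\le m+1}$ and $a\ne0$ let
\[
G_a(z)=\frac1a\bigg[1-\Big\{\frac1m\sum_{i=1}^m\Big(\frac{z_i}{z_{m+1}}\Big)^a\Big\}^{-1}\bigg],\qquad
G_0(z)=\frac1m\sum_{i=1}^m\log\frac{z_i}{z_{m+1}}.
\]
These functionals are scale invariant. With $Z_i=\frac12-1/\log\{1-K_{(i)}/(n+1)\}$, define
\[
\hat\eta_a^h=G_a\big((1/K^h_{(i)})_i\big),\qquad \hat\eta_a^{(S)}=G_a\big((Z_i)_i\big),\qquad \eta_a^\circ=G_a\big((1/M_{(i)})_i\big).
\]
Then $\hat\eta_a=\hat\eta_a^0$ and $\hat\eta_a^{(S)}$ are the $q$-gradient estimators of IBNW on the Pareto and shifted Fr\'echet scales, with $a=1-1/q$. The \emph{oracle} $\eta_a^\circ$ uses the true marginals. The value $a=0$ gives the Hill estimator. For $a<1/(2\eta)$ write
\[
\mu_a(\tau)=\frac{1-a\eta}{1-a\eta+\tau},\qquad \sigma_a^2=\frac{\eta^2(1-a\eta)^2}{1-2a\eta}.
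\]

\subsection{Assumptions}

The first two conditions concern only the diagonal.

\medskip\noindent\textbf{(RV)} $\delta$ is regularly varying at zero with index $1/\eta$, and $\lambda=\lim_{t\downarrow0}\delta(t)/t$ exists.

\medskip\noindent\textbf{(A)} For some $\tau\ge0$ and some $A(u)\to0$ of constant sign, as $u\downarrow0$,
\[
\log\frac{\ph(us)}{\ph(u)}=\eta\log s+A(u)\Big\{\frac{s^\tau-1}{\tau}+o(1)\Big\},\qquad s>0,
\]
and $\sqrt m\,A(m/n)\to\vartheta\in\mathbb R$. For $\tau=0$ the fraction is read as $\log s$. We also allow $\ph$ to be a multiple of $u^\eta$ near zero, with $A\equiv0$.

\medskip The third is needed only if $\lambda>0$ or a tilt is used. It asks for a rate in a shrinking neighbourhood of the diagonal.

\medskip\noindent\textbf{(D)} The limit \eqref{FO} exists and, for every $C>0$,
\[
\sup\sqrt{n\delta(t)}\,\Big|\frac{Q(tx,ty)}{\delta(t)}-c(x,y)\Big|\longrightarrow0,
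\]
where the supremum is over $0<\delta(t)\le Cm/n$ and $|x-1|\vee|y-1|\le C(h+m^{-1/2})$.

\medskip Condition (D) holds for every $h\to0$ under \eqref{SO} with $\sqrt m\,\beta(\ph(m/n))=O(1)$. Indeed, $\sqrt\delta\,|\beta|$ is regularly varying with positive index, so $\sqrt{n\delta(t)}\,|\beta(t)|$ is bounded on the stated range. The function $c$ is monotone and homogeneous, hence continuous, so $c_1$ is continuous; and $c_1(1,1)=0$. Condition (A) is the inverted diagonal of \eqref{SO}, as used by IBNW. Their framework is therefore contained in ours.

Another sufficient condition for (D) is that, for some $C,\rho>0$, small $t$ and $(x,y)$ near $(1,1)$,
\begin{equation}\label{Lip}
|Q(tx,ty)/\delta(t)-c(x,y)|\le Ct^\rho\,(|x-1|\vee|y-1|).
\end{equation}
Then (D) holds for \emph{every} intermediate $m$, with $h=0$ and with
\begin{equation}\label{tilt}
h=m^{-1/2}\log\{m\wedge(n/m)\},
\end{equation}
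because the supremum is $O\{\ph(m/n)^\rho\log(n/m)\}$.

We distinguish three cases:
\begin{enumerate}[(I)]
\item $h=0$ and $\lambda=0$;
\item $h=0$, $\lambda>0$ and (D) holds;
\item $h\to0$, $\sqrt m\,h\to\infty$ and (D) holds, with any $\lambda\in[0,1]$.
\end{enumerate}

\subsection{Consistency and asymptotic normality}

The first theorem involves no second order condition.

\begin{theorem}\label{T:oracle}
Let $F$ be any distribution function with continuous marginals.
\begin{enumerate}[(i)]
\item $\sqrt m\,(\hat\eta_0-\eta_0^\circ)$ is bounded in probability, uniformly in $F$, $n$ and $m<n$.
\item $\sqrt m\,(\hat\eta_0-\eta_0^\circ)\toP0$ for every intermediate $m$ if and only if $\delta(t)/t\to0$.
\item If \textup{(RV)} holds with $\lambda=0$, then $\sqrt m\,(\hat\eta_a-\eta_a^\circ)\toP0$ for every intermediate $m$ and $a<1/(2\eta)$.
\item If \textup{(RV)} holds, then for every intermediate $m$ and $a<1/(2\eta)$,
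\[
\hat\eta_a^{(S)}-\hat\eta_a=\ph(m/n)^2\,\{\eta\mu_a(2\eta)/6+o_p(1)\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{R:shift}
By (iv), the Pareto and shifted Fr\'echet versions are equivalent at the scale $m^{-1/2}$ if and only if $\sqrt m\,\ph(m/n)^2\to0$. This is the sharp form of Theorem 2.1 of IBNW. They attribute to the shift a bias with exponent $\eta$. Part (iv) shows that the exponent is $2\eta$. We work on the Pareto scale from now on, as (iv) transfers Theorem~\ref{T:limit} to $\hat\eta_a^{(S)}$.
\end{remark}

We now describe the limit law. If $\lambda=0$, let $\Xi$ be standard Brownian motion. If $\lambda>0$, then $\eta=1$ and $\Lambda=\lambda c$ is the tail copula, which is concave and homogeneous of order one (de Haan and Ferreira, 2006, Section 6.1.5). Let $p_2$ and $p_2+p_0$ be the right and left derivatives of $c(1,\cdot)$ at $1$, and put $p_1=1-p_0-p_2$. Thus $p_0\ge0$ measures the kink of $c$ on the diagonal.

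Set $\Lambda(x,\infty)=\Lambda(\infty,x)=x$. Let $W$ be the continuous centred Gaussian process with covariance $E\,W(x,y)W(x',y')=\Lambda(x\wedge x',y\wedge y')$, and write $W_1(x)=W(x,\infty)$ and $W_2(x)=W(\infty,x)$. With $x=s/\lambda$, put
\begin{equation}\label{Xi}
\Xi(s)=W(x,x)-\lambda p_1W_1(x)-\lambda p_2W_2(x)-\lambda p_0\times
\begin{cases}W_1(x)\vee W_2(x)&\text{in case (II)},\\ W_1(x)&\text{in case (III)}.\end{cases}
\end{equation}
For every $\lambda$ define
\[
\zeta_a=\eta(1-a\eta)^2\int_0^1s^{-a\eta}\Big\{\frac{\Xi(s)}s-\Xi(1)\Big\}\,ds .
\]

\begin{theorem}\label{T:limit}
Assume \textup{(RV)} and \textup{(A)}, with $m$ intermediate and $a<1/(2\eta)$. In each of the cases \textup{(I)--(III)},
\[
\sqrt m\,(\hat\eta_a^h-\eta)\tod\zeta_a+\vartheta\mu_a(\tau).
\]
\begin{enumerate}[(i)]
\item If $\lambda=0$, then $\zeta_a\sim N(0,\sigma_a^2)$.
\item In case \textup{(II)},
\[
E\zeta_a=-p_0\,\frac{1-a}{1-2a}\sqrt{\frac{\lambda(1-\lambda)}\pi},
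\]
and $\zeta_a$ is centred normal (possibly degenerate) if and only if $p_0(1-\lambda)=0$.
\item In case \textup{(III)}, $\zeta_a$ is centred normal. If $\lambda>0$, then $\operatorname{Var}\zeta_0=(1-\lambda)\{1-2\lambda p_2(1-p_2)\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems 2.2 and 3.1 of IBNW are stated for any $\lambda$, with variance $\sigma_a^2$. They must be read with $\lambda=0$: for instance, $\zeta_a=0$ when $\lambda=1$. For differentiable $c$, the variance in (iii) is that of Draisma et al.\ (2004). The bias in (ii) is present even when $\vartheta=0$, so taking a smaller $m$ does not remove it.
\end{remark}

\section{Reduced bias estimation}\label{S:RB}

Given a ratio-consistent estimator of $A(m/n)$ and a consistent estimator of $\tau$, Slutsky's lemma removes $\vartheta\mu_a(\tau)$ from Theorem~\ref{T:limit}. This is the type of correction made by IBNW, and it still requires $\sqrt m\,A(m/n)$ to be bounded. We now lift that restriction.

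Fix an integer $J\ge1$ and numbers $0<\tau_0\le\kappa$ and $D>1$. Let $\cH$ be the class of all $F$ with continuous marginals for which
\begin{equation}\label{HW}
\big|\log\ph(u)-d_0-\eta\log u-g(u)\big|\le Du^\kappa\quad(0<u\le1/D),\qquad g(u)=\sum_{j=1}^Jd_ju^{\tau_j},
\end{equation}
for some $\eta\in(0,1]$, $|d_0|,\dots,|d_J|\le D$ and $\tau_1,\dots,\tau_J\in[\tau_0,\kappa]$. Coefficients may vanish and exponents may coincide. Every $F\in\cH$ satisfies (RV). The Hall--Welsh-type model (3.1) of IBNW has two power terms and no remainder. On expanding its logarithm, it takes the form \eqref{HW} for every $\kappa$, with suitable $J$, $\tau_0$ and $D$.

The estimator uses $J$, $\tau_0$ and $\kappa$, but not $D$. Let $m_1$ be the least multiple of $2^{2J+1}$ exceeding $n^{2\kappa/(2\kappa+1)}$, and put $i_l=2^{-l}m_1$. Minimise
\begin{equation}\label{fit}
\max_{0\le l\le2J+1}\Big|\log\frac{K_{(i_l)}}n-d_0-\eta\log\frac{i_l}n-g\Big(\frac{i_l}n\Big)\Big|
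\end{equation}
to within $1/n$, over all real $\eta,d_0,\dots,d_J$ and all $\tau_j\in[\tau_0,\kappa]$. For measurability, take the first such point in a fixed countable dense set. With $\hat g$ the fitted function $g$, define
\[
\widetilde\eta_a^{\,h}=G_a\Big(\big(\exp\{\hat g(i/n)\}/K^h_{(i)}\big)_{i\le m+1}\Big).
\]
For $h>0$ we also put
\[
\hat\lambda=\frac m{K_{(m)}},\qquad \hat p=\frac{\log(K_{(m)}/K^h_{(m)})}{\log(1+h)},\qquad
\hat\sigma^2=(\widetilde\eta_0^{\,h})^2(1-\hat\lambda)\{1-2\hat\lambda\hat p(1-\hat p)\}.
\]
Draisma et al.\ (2004) perturb one set of ranks in a similar way to estimate the derivatives of $c$. Here the perturbation also enters the estimator of $\eta$.

\begin{theorem}\label{T:RB}
Let $F\in\cH$ and $a<1/(2\eta)$, and let $m\to\infty$ with $m=o(n^{2\kappa/(2\kappa+1)})$. In each of the cases \textup{(I)--(III)}, $\sqrt m\,(\widetilde\eta_a^{\,h}-\eta)\tod\zeta_a$. Moreover:
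\begin{enumerate}[(i)]
\item if $\eta<1$, then $\sqrt m\,(\widetilde\eta_a^{\,0}-\eta)\tod N(0,\sigma_a^2)$ with no further assumption on $F$;
\item in case \textup{(III)}, $\sqrt m\,(\widetilde\eta_0^{\,h}-\eta)/\hat\sigma\tod N(0,1)$ for every $\lambda\in[0,1)$.
\end{enumerate}
\end{theorem}

Part (ii) gives a single confidence interval for asymptotic dependence and independence, without differentiability of $c$. Its validity is pointwise in $F$.

To state the optimality of the range, fix $0<\eta_-<\eta_+<1$ and let $\cH_0=\{F\in\cH:\eta_-\le\eta\le\eta_+\}$. Call estimators $T_n$ \emph{uniformly normal at rate $\sqrt m$} if, for some bounded function $\sigma:\cH_0\to(0,\infty)$,
\[
\sup_{F\in\cH_0}\sup_x\big|P_F\{\sqrt m\,(T_n-\eta)\le\sigma(F)x\}-\Phi(x)\big|\longrightarrow0,
\]
where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{T:sharp}
Let $D$ be large enough, depending only on $\eta_-$ and $\eta_+$, and let $m$ be intermediate. Estimators that are uniformly normal at rate $\sqrt m$ exist if and only if
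\[
m=o\big(n^{2\kappa/(2\kappa+1)}\big).
\]
In that case $\widetilde\eta_a^{\,0}$ is one for every $a<1/(2\eta_+)$, with $\sigma(F)=\sigma_a$. Otherwise none exists, even if the marginals are known.
\end{theorem}

\begin{remark}
The proof shows that the slope fitted in \eqref{fit} has error $O_p(n^{-\kappa/(2\kappa+1)})$, uniformly on $\cH$. The boundary rate is therefore attainable, but not with a uniform centred normal limit. As in IBNW, the bias correction does not cover $\tau=0$.
\end{remark}

\section{Residual dependence in three families of copulas}\label{S:ex}

\begin{example}[Inverted max-stable laws]
Let $Q(u,v)=\exp\{-\ell(-\log u,-\log v)\}$, where $\ell$ is a stable tail dependence function with $\ell(1,1)>1$. The convergence in \eqref{FO} typically has rate $1/\log(1/t)$ (Lalancette et al., 2021, Example 8). Results that rest on this rate are confined to $m=O(\log^2n)$. But $\delta(t)=t^{\ell(1,1)}$, so Theorem~\ref{T:limit} gives $\sqrt m\,(\hat\eta_a-\eta)\tod N(0,\sigma_a^2)$ for every intermediate $m$ and every such $\ell$.
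\end{example}

\begin{example}[Frank copula]
Here $Q(u,v)/(uv)$ is analytic and positive near the origin, so $\eta=1/2$ and \eqref{Lip} holds. Since $\tau=1/2$, a bounded standardised bias means $m=O(n^{1/2})$. The function $\sqrt\delta$ extends analytically through zero with positive derivative. Hence $\log\ph(u)-\frac12\log u$ is a convergent power series in $u^{1/2}$, and \eqref{HW} holds for every $J$ with $\kappa=(J+1)/2$. Theorem~\ref{T:RB} allows all $m=o(n^{(J+1)/(J+2)})$. The same argument gives $\kappa=(J+1)\eta$ whenever $t^{-1/\eta}\delta(t)$ is analytic and positive at zero.
\end{example}

\begin{example}[A common shock]
Let $F$ have the symmetric Marshall--Olkin copula $(u\wedge v)(u\vee v)^{1-\lambda}$, $0<\lambda<1$. For $u\le v$,
\[
Q(u,v)=u+v-1+(1-v)(1-u)^{1-\lambda},
\]
which is $u$ times an analytic function with value $\lambda$ at the origin. So $c(x,y)=x\wedge y$ and $p_0=1$, and \eqref{SO}, \eqref{Lip} and \eqref{HW} all hold. Even when $\vartheta=0$, the limit law of the Hill estimator has mean $-\{\lambda(1-\lambda)/\pi\}^{1/2}$, which points towards asymptotic independence. With the tilt \eqref{tilt}, $\sqrt m\,(\widetilde\eta_0^{\,h}-1)\tod N(0,1-\lambda)$ throughout the range of Theorem~\ref{T:RB}.
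\end{example}

\section{Basic asymptotic results}\label{S:basic}

Given $a<1/(2\eta)$, fix $b$ and $\eps>0$ with $\max(a\eta,0)<b<\frac12-\eps$. For $a=0$ this does not involve $\eta$. Put $s_i=i/m$. We identify an array $\xi=(\xi_i)_{i\le m+1}$ with the function given by $\xi(s)=\xi_{\lceil ms\rceil}$ for $0<s<1$ and $\xi(1)=\xi_{m+1}$. Write
\[
\|\xi\|=\max_{i\le m+1}s_i^{1/2+\eps}|\xi_i|,\qquad
\cL(\xi)=(1-a\eta)^2\int_0^1s^{-a\eta}\{\xi(s)-\xi(1)\}\,ds.
\]
Then $|\xi(s)|\le\|\xi\|s^{-1/2-\eps}$, so $|\cL(\xi)|$ is at most a constant times $\|\xi\|$.

The first result compares the order statistics of the ranks with those of the oracle.

\begin{theorem}\label{T:compare}
Let $\Delta_i=\log(nM^h_{(i)}/K^h_{(i)})$, $i\le m+1$. For $h=0$,
\[
\max_i|\Delta_i|=O_p(1),\qquad \sqrt m\,\|\Delta\|=O_p(1),
\]
uniformly in $F$, $n$ and $m<n$. If $m$ is intermediate and $\sup_{u\le2m/n}u/\ph(u)\to0$, then $\sqrt m\,\|\Delta\|=o_p(1)$; here $F$ may depend on $n$. For a fixed $F$ satisfying \textup{(RV)} and intermediate $m$, the same conclusions hold with any tilt.
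\end{theorem}

The second concerns the tail quantile process of the ranks. It uses the following local property of $\ph$: for every $C>0$,
\begin{equation}\label{loc}
\sup_{0<u\le Cm/n,\ |z|\le C}\frac{|\log\ph(ue^z)-\log\ph(u)-\eta z|}{|z|+(nu)^{-1/2}}\longrightarrow0.
\end{equation}
This does not require the standardised bias to be bounded.

\begin{theorem}\label{T:process}
Assume \textup{(RV)}, \eqref{loc} and one of \textup{(I)--(III)}, with $m$ intermediate. Let $\theta=c(1,1+h)^{-\eta}$, with $\theta=1$ if $h=0$, and put
\[
\xi_i=\log\{n\theta\ph(i/n)/K^h_{(i)}\}.
\]
Then $\max_i|\xi_i|=O_p(1)$, $\sqrt m\,\|\xi\|=O_p(1)$ and $\sqrt m\,\cL(\xi)\tod\zeta_a$.
\end{theorem}

\section{Proofs}\label{S:proofs}

We begin with two lemmas and the results of Section~\ref{S:basic}. The letter $C$ denotes constants that may change from line to line. For $x>0$ let $w(x)=x^{-1/2}\max(x/m,m/x)^\eps$, and note that $x^{1/2-\eps}w(x)$ is non-increasing.

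\begin{lemma}\label{L:unif}
Let $\Gamma_1\le\dots\le\Gamma_n$ be uniform order statistics and $\gamma_j=\log(n\Gamma_j/j)$. Then $\max_{j\le n}|\gamma_j|$ and $\max_{j\le n}|\gamma_j|/w(j)$ are $O_p(1)$, uniformly in $n$ and $m$.
\end{lemma}

\begin{proof}
Write $\Gamma_j=E_j/E_{n+1}$, where the $E_j$ are partial sums of independent standard exponential variables. For $l\in\mathbb Z$ and $2^lm\le j<2^{l+1}m$ we have $jw(j)\ge(2^lm)^{1/2}2^{\eps(|l|-1)}$. Kolmogorov's inequality on each block gives
\[
P\Big\{\sup_j\frac{|E_j/j-1|}{w(j)}>x\Big\}\le\frac2{x^2}\sum_{l\in\mathbb Z}2^{-2\eps(|l|-1)}.
\]
By the strong law, $\sup_j|\log(E_j/j)|<\infty$ almost surely. So $|\log(E_j/j)|\le O_p(1)|E_j/j-1|$ simultaneously for all $j$. Finally,
\[
|\gamma_j|\le|\log(E_j/j)|+|\log\{E_{n+1}/(n+1)\}|+1/n,
\]
where $w(n+1)\le w(j)$ and $1/n\le w(j)$.
\end{proof}

\begin{lemma}\label{L:lin}
Let $z$ be a random positive array such that $\rho_i=(z_i/z_{m+1})^a$ satisfies $\max_is_i^b\rho_i=O_p(1)$ and $\rho(s)\toP s^{-a\eta}$ for each $s\in(0,1)$. If $\max_i|\xi_i|=O_p(1)$ and $\|\xi\|=O_p(r_n)$ with $r_n\to0$, then
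\[
G_a\big((z_ie^{\xi_i})_i\big)=G_a(z)+\cL(\xi)+o_p(r_n).
\]
The array $z_i=s_i^{-\eta_n}$ with $\eta_n\to\eta$ qualifies, and it has $G_a(z)=\eta_n+o(m^{-1/2})$.
\end{lemma}

\begin{proof}
For $a=0$ the expansion is exact. Let $a\ne0$ and $y(s)=\xi(s)-\xi(1)$. On an event of arbitrarily high probability,
\[
\rho(s)\le Cs^{-b},\qquad |y(s)|\le C\min(1,r_ns^{-1/2-\eps}).
\]
On this event, by dominated convergence,
\[
\int_0^1\rho\,|e^{ay}-1-ay|\,ds\le Cr_n\int_0^1s^{-b-1/2-\eps}\min(1,r_ns^{-1/2-\eps})\,ds=o(r_n).
\]
Fubini's theorem and dominated convergence on the same event give $\int_0^1|\rho(s)-s^{-a\eta}|s^{-1/2-\eps}ds\toP0$. Hence $\int\rho\toP(1-a\eta)^{-1}$ and
\[
\int_0^1\rho e^{ay}\,ds-\int_0^1\rho\,ds=a\int_0^1s^{-a\eta}y(s)\,ds+o_p(r_n).
\]
The derivative of $x\mapsto(1-1/x)/a$ at $(1-a\eta)^{-1}$ is $(1-a\eta)^2/a$, which proves the expansion. For the last claim, the Riemann sums of the monotone functions $s^{-a\eta_n}$ and $\log s$ have error $O(m^{b-1})$.
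\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:compare}]
For $1\le k\le n$ put
\[
f_1(k)=U_{(\lfloor k\rfloor)},\qquad f_2(k)=V_{(\lfloor(1+h)k\rfloor\wedge n)}/(1+h).
\]
For every $l$ we have $U_l\le f_1(K_l^h)$ and $V_l/(1+h)\le f_2(K_l^h)$, with equality in at least one. Thus
\[
(f_1\wedge f_2)(K_l^h)\le M_l^h\le(f_1\vee f_2)(K_l^h).
\]
Both bounds are non-decreasing functions of $K_l^h$, so they pass to the order statistics:
\begin{equation}\label{sandwich}
(f_1\wedge f_2)(K_{(i)}^h)\le M_{(i)}^h\le(f_1\vee f_2)(K_{(i)}^h).
\end{equation}
Also $K^h_{(i)}\ge i$, because $K_l^h\ge R_l$.

Let $h=0$. Apply Lemma~\ref{L:unif} to each marginal sample; their dependence plays no role. By \eqref{sandwich}, $\max_i|\Delta_i|=O_p(1)$ and, simultaneously in $i$,
\begin{equation}\label{Delta}
|\Delta_i|\le O_p(1)\,w(K_{(i)})\le O_p(1)\,w(i)\,(i/K_{(i)})^{1/2-\eps}.
\end{equation}
Since $\sqrt m\,s_i^{1/2+\eps}w(i)\le2$ for $i\le m+1$, we obtain $\sqrt m\,\|\Delta\|=O_p(1)$.

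The function $\delta$ is the continuous distribution function of $M_1$. So the $\Gamma_i=\delta(M_{(i)})$ are uniform order statistics, and $M_{(i)}=\ph(\Gamma_i)$ almost surely. Therefore
\[
\frac i{K_{(i)}}=\frac{\Gamma_i}{\ph(\Gamma_i)}\,e^{\Delta_i-\gamma_i}.
\]
For intermediate $m$ we have $P(\Gamma_{m+1}\le2m/n)\to1$. The condition on $u/\ph(u)$ then gives $\max_{i\le m+1}i/K_{(i)}\toP0$, and \eqref{Delta} gives $\sqrt m\,\|\Delta\|=o_p(1)$.

Now allow a tilt and assume (RV). Then $K^h_{(m+1)}\le K_{(m+1)}=o_p(n)$, so the truncation at $n$ in $f_2$ is inactive with probability tending to one. Rounding down changes $\log k$ by at most $2/k\le2w(k)$, and $w(\lfloor k\rfloor)\le2w(k)$. Hence $\max_i|\Delta_i|=O_p(1)$, and \eqref{Delta} holds with $K^h_{(i)}$. As $K^h_{(i)}\ge K_{(i)}/2$, the other conclusions follow.
\end{proof}

The condition on $u/\ph(u)$ holds whenever $\delta(t)/t\to0$. Indeed, $\delta(\ph(u))=u$, and either $\ph(u)\to0$ as $u\downarrow0$ or $\ph$ is bounded away from zero.

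\begin{proof}[Proof of Theorem~\ref{T:process}]
\emph{Step 1: the bounds.} The variable $M_1^h$ has the continuous distribution function $\delta_h(t)=Q(t,(1+h)t)$. So the $\Gamma_i=\delta_h(M^h_{(i)})$ are uniform order statistics. Define $\gamma_i$ as in Lemma~\ref{L:unif}, and put $\Gamma_i'=\delta(M^h_{(i)}/\theta)$. If $h=0$, then $\Gamma_i'=\Gamma_i$.

In case (III), monotonicity and homogeneity of $c$ give $1\le1/\theta\le1+h$ and $c(1/\theta,1/\theta)=c(1,1+h)$. Apply (D) at these two points and use $\delta\le\delta_h$. This gives
\[
|\delta(t/\theta)-\delta_h(t)|\le o(1)\{\delta_h(t)/n\}^{1/2}
\]
uniformly over $\delta_h(t)\le2m/n$. In all cases, therefore, $\log(\Gamma_i'/\Gamma_i)=o_p(1)\,i^{-1/2}$ uniformly in $i\le m+1$.

By the definition of $\ph$, we have $\ph(\Gamma_i')\le M^h_{(i)}/\theta\le\ph(\Gamma_i'e^{1/n})$. Applying \eqref{loc} with $u=i/n$ to both ends, we find, uniformly in $i\le m+1$,
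\begin{equation}\label{decomp}
\xi_i=\Delta_i-\eta\gamma_i+o_p(1)\,(|\gamma_i|+i^{-1/2}).
\end{equation}
The two bounds follow from Lemma~\ref{L:unif} and Theorem~\ref{T:compare}.

The interval $(0,s_0)$ thus contributes at most $O_p(1)s_0^{1/2-b-\eps}$ to $\sqrt m\,\cL(\xi)$. Its contribution to $\zeta_a$ also vanishes as $s_0\downarrow0$, because $E|\Xi(s)|=O(\sqrt s)$. It remains to prove convergence of the integral over $[s_0,1]$, for fixed $s_0>0$.

\emph{Step 2: $\lambda=0$.} Here \eqref{decomp} and Theorem~\ref{T:compare} give $\sqrt m\,\|\xi+\eta\gamma\|=o_p(1)$. By Donsker's theorem for the sums $E_j$, the process $-\sqrt m\,\gamma(s)$ converges weakly to $\Xi(s)/s$, uniformly on $[s_0,1]$. This proves the claim.

\emph{Step 3: $\lambda>0$.} Let $Q_n$ be the empirical distribution function of the $(U_i,V_i)$, and put
\[
W_n(x,y)=\frac n{\sqrt m}(Q_n-Q)\Big(\frac{mx}n,\frac{my}n\Big),\qquad W_{n,1}=W_n(\cdot,\infty),\qquad W_{n,2}=W_n(\infty,\cdot).
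\]
When the tail copula exists and $m$ is intermediate, $(W_n,W_{n,1},W_{n,2})$ converges weakly to $(W,W_1,W_2)$, uniformly on bounded sets (Einmahl et al., 2006, Proposition 3.1). Define $\Xi_n$ by \eqref{Xi}, with $W_n$ in place of $W$.

We need an expansion of $c$. Let $x_1=1+y_1/\sqrt m$ and $x_2=1+h+y_2/\sqrt m$, with $y_1,y_2$ bounded. By homogeneity,
\[
c(x_1,x_2)-c(1,1+h)=(x_1-1)\,c(1,x_2/x_1)+c(1,x_2/x_1)-c(1,1+h),
\]
where $x_2/x_1=1+h+\{y_2-y_1+o(1)\}/\sqrt m$. In case (II), use the one-sided derivatives of $c(1,\cdot)$ at $1$. In case (III), both $x_2/x_1$ and $1+h$ tend to $1$ from above, so by concavity the chord between them has slope tending to $p_2$. Uniformly for bounded $y_1,y_2$, it follows that
\begin{equation}\label{dir}
\sqrt m\,\{c(x_1,x_2)-c(1,1+h)\}=p_1y_1+p_2y_2+p_0y_*+o(1),
\end{equation}
with $y_*=y_1\wedge y_2$ in case (II) and $y_*=y_1$ in case (III).

Fix $s\in(0,1]$, and let $i=\lceil ms\rceil$ if $s<1$ and $i=m+1$ if $s=1$. Put $t=\ph(i/n)$, so that $\delta(t)=i/n$ and $nt/m\to x=s/\lambda$. For fixed real $z$ let $k=n\theta te^{-z/\sqrt m}$. Then
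\begin{equation}\label{switch}
\sqrt m\,\xi(s)\ge z\iff K^h_{(i)}\le k\iff Q_n\big(U_{(\lfloor k\rfloor)},V_{(\lfloor(1+h)k\rfloor)}\big)\ge i/n.
\end{equation}
Write the last two order statistics as $t\theta x_1$ and $t\theta x_2$. We have the identity
\[
\lfloor k\rfloor=nU_{(\lfloor k\rfloor)}+\sqrt m\,W_{n,1}(nU_{(\lfloor k\rfloor)}/m),
\]
and its analogue for $V$. By asymptotic equicontinuity, $x_1$ and $x_2$ are of the form above, with $y_j=-z-W_{n,j}(x)/x+o_p(1)$. Since $|\theta x_j-1|=O_p(h+m^{-1/2})$, condition (D) gives
\[
Q(t\theta x_1,t\theta x_2)=\frac in\{\theta c(x_1,x_2)+o_p(m^{-1/2})\}.
\]
Now use $\theta c(1,1+h)=1$, the expansion \eqref{dir}, $s/x=\lambda$ and equicontinuity of $W_n$. We obtain
\[
\frac n{\sqrt m}\Big\{Q_n(t\theta x_1,t\theta x_2)-\frac in\Big\}=\Xi_n(s)-sz+o_p(1).
\]
The sequence $\Xi_n(s)$ is tight. Applying \eqref{switch} on arbitrarily wide and fine finite grids of values $z$ therefore shows that $\sqrt m\,\xi(s)-\Xi_n(s)/s\toP0$.

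Both terms are $O_p(1)$ uniformly on $[s_0,1]$. By Fubini's theorem and bounded convergence, their difference tends to zero in $L^1[s_0,1]$, in probability. It also tends to zero at $s=1$. The continuous mapping theorem applied to $\Xi_n$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{S:est}}

\begin{proof}[Proof of Theorem~\ref{T:oracle}]
For $a=0$ we have $\hat\eta_0-\eta_0^\circ=\cL(\Delta)$. Theorem~\ref{T:compare} gives (i) and the sufficiency in (ii).

\emph{Necessity in (ii).} Suppose that $\limsup_{t\downarrow0}\delta(t)/t>\lambda_0>0$. Choose $t=t_n\to0$ with $\delta(t)\ge\lambda_0t$ and $nt\to\infty$, and take $m=\lceil8nt\rceil$. Let $\omega=B/\sqrt m$, with $B$ a constant to be chosen. Let $P$ be the law of $(U,V)$, put $M=U\vee V$, and define $P'$ by
\[
\frac{dP'}{dP}=\frac{1+\omega\mathbf 1\{M\le t\}}{1+\omega\delta(t)}.
\]
The likelihood ratio of $n$ observations has second moment at most $\{1+\omega^2\delta(t)\}^n\le e^{B^2/8}$. By the Cauchy--Schwarz inequality, events whose probability vanishes under $P$ have vanishing probability under $P'$. So it suffices to show that $\sqrt m\,(\hat\eta_0-\eta_0^\circ)$, as a function of the $(U_i,V_i)$, does not tend to zero under $P'$.

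The marginal distribution functions $H_1,H_2$ of $P'$ satisfy
\[
H_j(x)\ge H(x):=\frac{x+\omega\delta(x\wedge t)}{1+\omega\delta(t)},
\]
with equality for $x\ge t$. The oracle $\eta_0'$ for $P'$ is computed from $M_i'=H_1(U_i)\vee H_2(V_i)$. We have $M_i'=H(M_i)$ if $M_i\ge t$, and $H(M_i)\le M_i'\le H(t)$ otherwise. Hence $M'_{(i)}\ge H(M_{(i)})$, with equality if $M_{(i)}\ge t$.

Since $P'(M\le4t)\le4t(1+\omega)$, we have $M_{(m+1)}\ge4t$ with $P'$-probability tending to one. On that event, with $f(x)=\log\{1+\omega\delta(x\wedge t)/x\}$,
\[
\eta_0^\circ-\eta_0'\ge\frac1m\sum_{i=1}^m\{f(M_{(i)})-f(M_{(m+1)})\}
\ge\frac1m\sum_{l:\,M_l\le t}\Big[\log\Big\{1+\frac{\omega\delta(M_l)}t\Big\}-\frac{\omega\delta(t)}{4t}\Big].
\]
The omitted terms are non-negative, because $f$ decreases on $[t,1]$. The last sum has $n\delta(t)\{1+o_p(1)\}$ terms. Given $M_l\le t$, the ratio $\delta(M_l)/\delta(t)$ is uniform on $(0,1)$. By the law of large numbers,
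\[
\sqrt m\,(\eta_0^\circ-\eta_0')\ge B\,\frac{n\delta(t)}m\,\frac{\delta(t)}t\Big\{\frac12-\frac14+o_p(1)\Big\}\ge\frac{B\lambda_0^2}{32}+o_p(1).
\]
By (i) applied to $P'$, there is an absolute constant $C_0$ such that $\sqrt m\,|\hat\eta_0-\eta_0'|\le C_0$ with $P'$-probability at least $3/4$. Take $B=32(C_0+2)/\lambda_0^2$. Then, for large $n$, $\sqrt m\,|\hat\eta_0-\eta_0^\circ|\ge1$ with $P'$-probability at least $1/2$.

\emph{Part (iii).} The array $z_i=1/M_{(i)}=1/\ph(\Gamma_i)$ meets the conditions of Lemma~\ref{L:lin}. The pointwise limit follows from regular variation. The bound follows from Potter's inequality and Lemma~\ref{L:unif} if $a>0$, and from $\rho_i\le1$ if $a\le0$. Apply the lemma with the perturbation $\Delta$ and $r_n=m^{-1/2}$, and use $\sqrt m\,\|\Delta\|=o_p(1)$.

\emph{Part (iv).} Put $t_i=K_{(i)}/(n+1)$. By Theorem~\ref{T:compare}, the array $1/t_i$ also meets the conditions of Lemma~\ref{L:lin}, and $t(s)/\ph(m/n)\toP s^\eta$ for $s\in(0,1]$. As $t\downarrow0$,
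\[
\frac12-\frac1{\log(1-t)}=\frac1t\Big\{1-\frac{t^2}{12}+O(t^3)\Big\}.
\]
So $Z_i=t_i^{-1}e^{\nu_i}$, where $\max_i|\nu_i|=O_p(\ph(m/n)^2)$ and $\nu(s)/\ph(m/n)^2\toP-s^{2\eta}/12$. Apply the lemma with $r_n=\ph(m/n)^2$. By dominated convergence, $\cL(\nu)/r_n\toP\eta\mu_a(2\eta)/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:limit}]
We use Drees' uniform inequality (de Haan and Ferreira, 2006, Theorem B.2.18). It shows that (A) implies, as $u\downarrow0$ and uniformly for $0<s\le C$,
\begin{equation}\label{Drees}
\log\frac{\ph(us)}{\ph(u)}=\eta\log s+A(u)\Big\{\frac{s^\tau-1}\tau+o(1)s^{-1/4}\Big\}.
\end{equation}
Take $u=m/n$ and subtract the values at $se^z$ and $s$. The numerator of \eqref{loc} at the point $sm/n$ is then $o(1)|z|+o(m^{-1/2})s^{-1/4}$. Hence \eqref{loc} holds.

With $\xi$ as in Theorem~\ref{T:process}, the array $1/K^h_{(i)}$ is proportional to $s_i^{-\eta}\exp(\xi_i+\nu_i)$, where
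\[
\nu_i=-A(m/n)\big\{(s_i^\tau-1)/\tau+o(1)s_i^{-1/4}\big\}
\]
by \eqref{Drees}. Here $\max_i|\nu_i|\to0$, $\sqrt m\,\|\nu\|=O(1)$ and $\sqrt m\,\cL(\nu)\to\vartheta\mu_a(\tau)$. Lemma~\ref{L:lin} and Theorem~\ref{T:process} give the stated convergence.

(i) For Brownian motion and $a\ne0$,
\[
\int_0^1s^{-a\eta}\Big\{\frac{\Xi(s)}s-\Xi(1)\Big\}ds=\frac1{a\eta}\int_0^1\Big(s^{-a\eta}-\frac1{1-a\eta}\Big)d\Xi(s).
\]
This has variance $(1-a\eta)^{-2}(1-2a\eta)^{-1}$. For $a=0$ the right side is $-\int_0^1(1+\log s)\,d\Xi(s)$, with variance one.

(ii) The variance of $W_1(x)-W_2(x)$ is $2(1-\lambda)x$. So $E\{W_1(x)\vee W_2(x)\}=\{(1-\lambda)x/\pi\}^{1/2}$, and $E\,\Xi(s)=-p_0\{\lambda(1-\lambda)s/\pi\}^{1/2}$. The formula for the mean follows from
\[
\int_0^1s^{-a}(s^{-1/2}-1)\,ds=\frac1{(1-a)(1-2a)}.
\]
If $p_0(1-\lambda)>0$, the mean is not zero. If $p_0=0$, or if $\lambda=1$ and hence $W_1=W_2$, then $\Xi$ is linear in $W$ and $\zeta_a$ is centred normal.

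(iii) By (i) we may take $\lambda>0$. Again $\Xi$ is linear in $W$. Its covariance function $\Sigma$ is homogeneous of order one, so
\[
\int_0^1\!\!\int_0^1\frac{\Sigma(s,t)}{st}\,ds\,dt=2\int_0^1\frac{\Sigma(s,1)}s\,ds.
\]
Hence $\operatorname{Var}\zeta_0=\Sigma(1,1)$. At $x=1/\lambda$, the variables $W(x,x)$, $W_1(x)$, $W_2(x)$ have variances $1$, $1/\lambda$, $1/\lambda$, and all their covariances equal $1$. With $p=p_2$,
\[
\Sigma(1,1)=1-2\lambda+\lambda\{p^2+(1-p)^2\}+2\lambda^2p(1-p)=(1-\lambda)\{1-2\lambda p(1-p)\}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{S:RB}}

The parameters $d_j$ and $\tau_j$ need not be identifiable. The next lemma shows that the function $g$ can nevertheless be recovered stably. Its proof starts from the annihilating polynomial of Prony's method.

\begin{lemma}\label{L:exp}
Let $I\subset(0,1)$ be a compact interval. Let $f(x)=\alpha_0+\alpha_1x+\psi(x)$, where $\psi$ is a linear combination of at most $2J$ functions $x\mapsto\rho^x$ with $\rho\in I$. Then
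\[
|\alpha_0|+|\alpha_1|+\sup_{x\ge0}|\psi(x)|\le C\max_{l=0,\dots,2J+1}|f(l)|,
\]
where $C$ depends only on $I$ and $J$.
\end{lemma}

\begin{proof}
Denote the maximum on the right by $f^*$. Let $\rho_1,\dots,\rho_N$, $N\le2J$, be the distinct bases in $\psi$, and put $\Pi(z)=\prod_j(z-\rho_j)=\sum_l\Pi_lz^l$. Then
\[
\sum_{l=0}^N\Pi_lf(x+l)=\Pi(1)(\alpha_0+\alpha_1x)+\alpha_1\Pi'(1).
\]
The coefficients $\Pi_l$ are bounded, and $\Pi(1)\ge(1-\max I)^{2J}$. Taking $x=0$ and $x=1$ gives $|\alpha_0|+|\alpha_1|\le Cf^*$. Hence $|\psi(l)|\le Cf^*$ for $0\le l<N$.

For $x\ge0$, let $\sum_{l<N}a_l(x)\rho^l$ be the polynomial that interpolates $\rho\mapsto\rho^x$ at $\rho_1,\dots,\rho_N$. Then $\psi(x)=\sum_{l<N}a_l(x)\psi(l)$. In Newton's form of this polynomial, the divided difference of order $l$ is at most $\sup_{\rho\in I}|\binom xl|\rho^{x-l}$ in absolute value. This is bounded over $x\ge0$. So the $a_l(x)$ are bounded, uniformly in $x$ and in the nodes.
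\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:RB}]
Apply Lemma~\ref{L:unif} and Theorem~\ref{T:compare} with $h=0$ and with $m_1$ in place of $m$. At the grid points $i=i_l$ we have
\[
\log(K_{(i)}/n)=\log\ph(ie^{\gamma_i}/n)-\Delta_i,\qquad \gamma_i,\ \Delta_i=O_p(m_1^{-1/2}).
\]
Since $(m_1/n)^\kappa\sim m_1^{-1/2}$, relation \eqref{HW} shows that the criterion \eqref{fit} is $O_p(m_1^{-1/2})$ at the true parameters. The same then holds at the fitted parameters.

As a function of $x=\log_2(m_1/i)$, the difference between the fitted and true curves has the form in Lemma~\ref{L:exp}, with $I=[2^{-\kappa},2^{-\tau_0}]$. So the fitted slope has error $O_p(m_1^{-1/2})$, and
\begin{equation}\label{ghat}
\max_{i\le m_1}|\hat g(i/n)-g(i/n)|=O_p(m_1^{-1/2}),
\end{equation}
uniformly on $\cH$.

By \eqref{HW}, the numerator in \eqref{loc} is at most $C(m/n)^{\tau_0}|z|+Cu^\kappa$. On the range in question, $(nu)^{1/2}u^\kappa\le C\sqrt m\,(m/n)^\kappa\to0$. Thus \eqref{loc} holds, uniformly on $\cH$.

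With $\xi$ as in Theorem~\ref{T:process}, the array $\exp\{\hat g(i/n)\}/K^h_{(i)}$ is proportional to $s_i^{-\eta}\exp(\xi_i+\nu_i)$. By \eqref{HW} and \eqref{ghat},
\[
\max_i|\nu_i|=O_p(m_1^{-1/2})=o_p(m^{-1/2}).
\]
Lemma~\ref{L:lin} and Theorem~\ref{T:process} give $\sqrt m\,(\widetilde\eta_a^{\,h}-\eta)\tod\zeta_a$. Part (i) follows, because $\eta<1$ implies $\lambda=0$.

For (ii), note that $\hat\lambda=\{(m/n)/\ph(m/n)\}\{1+o_p(1)\}\toP\lambda$ and $0\le\hat p\le1$. This settles the case $\lambda=0$. If $\lambda>0$, Theorem~\ref{T:process} applies both with and without the tilt, and yields
\[
\log(K_{(m)}/K^h_{(m)})=\log c(1,1+h)+O_p(m^{-1/2})=h\{p_2+o_p(1)\}.
\]
Hence $\hat p\toP p_2$, and $\hat\sigma^2\toP\operatorname{Var}\zeta_0$, which is positive for $\lambda<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
\emph{Sufficiency.} By compactness and P\'olya's theorem, it is enough to prove the normal limit along any sequence $F_n\in\cH_0$ whose indices $\eta_n$ converge to some $\eta$. Uniformly on $\cH_0$,
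\[
\sup_{u\le2m/n}u/\ph(u)=O\{(m/n)^{1-\eta_+}\}.
\]
So $\sqrt m\,\|\Delta\|=o_p(1)$ by Theorem~\ref{T:compare}. Since \eqref{loc} is uniform, \eqref{decomp} holds with $\eta_n$, and $\sqrt m\,\|\xi+\eta_n\gamma\|=o_p(1)$. With \eqref{ghat} and Lemma~\ref{L:lin}, this gives
\[
\sqrt m\,(\widetilde\eta_a^{\,0}-\eta_n)=-\eta\sqrt m\,\cL(\gamma)+o_p(1).
\]
The law of $\gamma$ does not depend on $F_n$, so the limit is $N(0,\sigma_a^2)$.

\emph{Necessity.} For measurable $f:[0,\frac12]\to[0,\frac14]$ define a law $P_f$ as follows. Let $U$ be uniform on $(0,1)$. Given $U$, set $V=U$ with probability $f(U\wedge(1-U))$, and $V=1-U$ otherwise. Then $V$ is uniform, and $\delta(t)=\int_0^tf$ for $t\le\frac12$. Take $(X,Y)=(1-U,1-V)$, so that the marginals are the same for every $f$.

Let $\eta=(\eta_-+\eta_+)/2$ and $f_0(t)=t^{1/\eta-1}/4$. Then $\delta_0(t)=\eta t^{1/\eta}/4$, and $\ph_0(u)=(4u/\eta)^\eta$ for $u\le\delta_0(\frac12)$. This law lies in $\cH_0$ provided that $D>\max\{\eta\log(4/\eta),1/\delta_0(\frac12)\}$, which we assume.

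If $m$ is not $o(n^{2\kappa/(2\kappa+1)})$, pass to a subsequence along which $\sqrt m\,(m/n)^\kappa\ge c_0>0$. Fix $\omega>0$ and $0<v\le\kappa Dc_0\omega^\kappa$. Put
\[
\eta'=\eta+v/\sqrt m,\qquad u_n=\omega m/n,\qquad t_n=\ph_0(u_n).
\]
Let $f_1=f_0$ on $(t_n,\frac12]$. On $[0,t_n]$ let $f_1$ be the derivative of $u_n(t/t_n)^{1/\eta'}$; there $f_1\le f_0(t_n)\le\frac14$ for large $n$. For $u\le1/D$,
\[
\log\ph_1(u)=\log t_n+\eta'\log(u/u_n)-(v/\sqrt m)\log^+(u/u_n).
\]
Since $\log^+x\le x^\kappa/\kappa$, the last term is at most $vu^\kappa/(\kappa c_0\omega^\kappa)\le Du^\kappa$ in absolute value. The intercept $\log t_n-\eta'\log u_n$ tends to $\eta\log(4/\eta)$, because $m$ grows at least as a power of $n$. So $P_{f_1}$ lies in $\cH_0$ for large $n$, with index $\eta'$.

Write $d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. As $f_0,f_1\le\frac14$, we have $|\sqrt{1-f_0}-\sqrt{1-f_1}|\le|\sqrt{f_0}-\sqrt{f_1}|$. Therefore
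\[
d^2(P_{f_0},P_{f_1})\le4\int_0^{t_n}\big(\sqrt{f_0}-\sqrt{f_1}\big)^2dt=8u_n\frac{(\sqrt{\eta'}-\sqrt\eta)^2}{\eta+\eta'}\le\frac{\omega v^2}{n\eta^2}.
\]
The total variation distance between the laws of $n$ observations is at most $\sqrt n\,d(P_{f_0},P_{f_1})\le\sqrt\omega\,v/\eta$.

Suppose that $T_n$ is uniformly normal at rate $\sqrt m$, with $\sigma(F)\le\bar\sigma$. The event $\{T_n\le\eta\}$ has probability $\frac12+o(1)$ under $P_{f_0}$, and at most $\Phi(-v/\bar\sigma)+o(1)$ under $P_{f_1}$. Hence
\[
\tfrac12-\Phi(-v/\bar\sigma)\le\sqrt\omega\,v/\eta .
\]
Divide by $v$ and let $v\downarrow0$. This gives $\eta\le\bar\sigma\sqrt{2\pi\omega}$ for every $\omega>0$, a contradiction.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Beirlant, J., Dierckx, G. and Guillou, A. (2011). Bias-reduced estimators for bivariate tail modelling. \emph{Insurance: Mathematics and Economics}, 49, 18--26.
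\item B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak convergence fails: empirical processes for dependence functions and residuals via epi- and hypographs. \emph{Annals of Statistics}, 42, 1598--1634.
\item Caeiro, F., Gomes, M.~I. and Pestana, D. (2005). Direct reduction of bias of the classical Hill estimator. \emph{REVSTAT}, 3, 113--136.
\item Chiapino, M., Sabourin, A. and Segers, J. (2019). Identifying groups of variables with the potential of being large simultaneously. \emph{Extremes}, 22, 193--222.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli}, 10, 251--280.
\item Dutang, C., Goegebeur, Y. and Guillou, A. (2014). Robust and bias-corrected estimation of the coefficient of tail dependence. \emph{Insurance: Mathematics and Economics}, 57, 46--57.
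\item Einmahl, J.~H.~J., de Haan, L. and Li, D. (2006). Weighted approximations of tail copula processes with application to testing the bivariate extreme value condition. \emph{Annals of Statistics}, 34, 1987--2014.
\item Einmahl, J.~H.~J., Krajina, A. and Segers, J. (2012). An M-estimator for tail dependence in arbitrary dimensions. \emph{Annals of Statistics}, 40, 1764--1793.
\item Goegebeur, Y. and Guillou, A. (2013). Asymptotically unbiased estimation of the coefficient of tail dependence. \emph{Scandinavian Journal of Statistics}, 40, 174--189.
\item Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics}, 12, 1079--1084.
\item Israelsson, J., Black, E., Neves, C. and Walshaw, D. (2021). Reduced-bias estimation of the residual dependence index with unnamed marginals. arXiv:2112.02899.
\item Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. \emph{Annals of Statistics}, 49, 2552--2576.
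\item Ledford, A.~W. and Tawn, J.~A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83, 169--187.
\item Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
\end{list}

\end{document}
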